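# Separating populations with whole genomes: A sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of assigning $n$ genomes to two populations that split a short time $\tau$ ago. Earlier analyses treat genetic markers as independent features. Here the genomes have length $L$ and are generated by the sequentially Markov coalescent, so that mutation, recombination and linkage are all part of the model. For wide data we determine the exact threshold for classifying better than chance. If the ancestral population splits into equal halves, the threshold is
$$nL\tau^2=2\Big(1+\frac1{\sqrt{1+\mu}}\Big)^2,$$
where $\mu$ is the ratio of the mutation rate to the recombination rate. Below it every method fails, and above it a polynomial time algorithm succeeds. We also find the optimal exponent of the error rate. The proofs show that, up to $o(n)$ bits, the information about the populations lies in a sparse graph of distant relatives.

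## 1. Introduction

How much DNA is needed to tell two similar populations apart when no individual is labeled? Blum, Coja-Oghlan, Frieze and Zhou (2009) studied this question for $n$ individuals and $K>n$ independent markers of average quality $\gamma$. They analyzed spectral algorithms and observed a transition near the data size $nK=1/\gamma^2$. Patterson, Price and Reich (2006) had found the same transition for principal component analysis, at divergence $F_{ST}=1/\sqrt{nK}$, and conjectured that it limits every method.

These laws suggest that one can always compensate for a small sample by typing more markers. But the markers of a genome are inherited in linked segments, and a sample has only one genealogy. In this paper we give the algorithm *every* marker and ask how recent a split can then be resolved.

**Statistical Model:** The genome is the interval $[0,L]$. We sample $n$ haploid genomes with independent uniform labels $z_1,\dots,z_n\in\{\pm1\}$. Their ancestry follows the sequentially Markov coalescent (SMC) of McVean and Cardin (2005), with time $s$ running into the past.

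A *lineage* is an interval together with, for each position $x$ in it, the nonempty set of sampled genomes that descend from it at $x$. At time $0$, each genome is one lineage with interval $[0,L]$. Three kinds of events occur.

- A lineage is *cut* in two at position $x$ at rate $dx/2$.
- A lineage *mutates* at position $x$ at rate $\mu\,dx/2$. Its descendants at $x$ carry the mutation.
- Two lineages whose intervals overlap in positive length *merge* into their union. Before time $\tau$ the rate is $a$ within a population and $0$ between populations. After time $\tau$ it is $1$.

The input lists the position and the carriers of every mutation that is carried by some, but not all, of the genomes.

In natural units, suppose that a population of $N$ diploids split $t$ generations ago into two populations of size $N/a$, and that the genome is $R$ Morgans long. Then $L=4NR$ and $\tau=t/(2N)$. Throughout, $a,\mu,\Lambda>0$ are fixed, $n\to\infty$, and
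$$nL\tau^2=\Lambda,\qquad n(\log n)^{C_0}\le L\le n^{O(1)},\tag{1.1}$$
where $C_0$ is an absolute constant. The second condition says that the data are wide. The parameters are known to the algorithm. The error of an estimate $x\in\{\pm1\}^n$ is the misclassified fraction up to a swap of labels, $\operatorname{err}(x)=\frac12(1-|\langle x,z\rangle|/n)$.

**An Approach via Distant Relatives:** Two genomes that inherit a segment from a common ancestor younger than $\tau$ belong to the same population. Under (1.1), a typical genome has a bounded number of such relatives in the sample. The age of a shared segment is not observed, but its length $y/\tau$ and the number $m$ of differences inside it are.

Let $\alpha_+(u)=a$ and $\alpha_-(u)=0$ for $u<1$, and let $\alpha_\pm(u)=1$ for $u\ge1$. Write $\operatorname{Poi}(m;\nu)=e^{-\nu}\nu^m/m!$. We will see that segments shared by a pair with $z_iz_j=\pm1$ have intensity about $(\Lambda/n)f_\pm$, where
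$$f_\pm(y,m)=\int_0^\infty\alpha_\pm(u)\,u^2e^{-uy}\operatorname{Poi}(m;\mu uy)\,du .$$
With $\int$ denoting integration over $y>0$ and summation over $m\ge0$, put
$$\kappa=\int\frac{(f_+-f_-)^2}{2(f_++f_-)},\qquad \beta=\frac12\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .$$

**Theorem 1.1.** *Assume (1.1).*

1. *If $\kappa\Lambda<1$, then every estimator has $\operatorname{err}\to1/2$ in probability.*
2. *If $\kappa\Lambda>1$, then the polynomial time algorithm* RELATIVES *has $\operatorname{err}\le1/2-c$ with high probability (whp), for a constant $c>0$.*

*For $a=2$ we have $1/\kappa=2\big(1+(1+\mu)^{-1/2}\big)^2$.*

Thus the two halves of a population become separable after
$$t^*=\Big(1+\frac1{\sqrt{1+\mu}}\Big)\sqrt{\frac{2N}{nR}}\quad\text{generations.}$$

**Theorem 1.2.** *Assume (1.1). Every estimator has $\liminf_n\mathbf E\operatorname{err}\ge e^{-(\beta+o(1))\Lambda}$, and a polynomial time algorithm has $\limsup_n\mathbf E\operatorname{err}\le e^{-(\beta-o(1))\Lambda}$. Here $o(1)$ refers to $\Lambda\to\infty$.*

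**Summary and Future Direction:** The picture differs from that for independent markers in two ways.

First, the number of markers hardly matters. Its expectation is proportional to $\mu$, yet for $a=2$ the critical value of $\Lambda$ only falls from $8$ to $2$ as $\mu$ ranges over $(0,\infty)$.

Second, the divergence $F_{ST}\sim a\tau$ does not determine the threshold. Since $\int(f_+-f_-)=a/2$, we have $\kappa\le a/4$. Fix $\mu$ and let $nL(a\tau)^2=c>32$. Then separation is possible if $a=2$ and impossible if $a>c/4$. So no effective marker count depending only on $n,L,\mu$ can restore the law $F_{ST}=1/\sqrt{nK}$.

Our proofs are for the SMC with phased, error-free sequences. We do not treat the full coalescent with recombination of Hudson (1983), in which lineages without overlap may also merge. That case, and the case of more than two populations, remain open.

**Outline of the paper:** Section 1.1 reviews earlier work. Section 2 reduces the genealogy to a random graph and derives the lower bounds. Section 3 presents RELATIVES and proves the upper bounds. The appendices contain the estimates on the genealogy and the evaluation of $\kappa$.

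### 1.1. Related work

For independent features, the tradeoff studied by Blum et al. (2009) is now well understood in Gaussian models. See Lesieur et al. (2016) and Banks et al. (2018) for weak recovery, Ndaoud (2022) for exact recovery, and Even et al. (2024) for many clusters.

Geneticists have found empirically that shared haplotypes reveal finer structure than single markers (Lawson et al. (2012)), and have clustered graphs of shared segments (Han et al. (2017)). The relation between the age and the length of a segment is standard (Palamara et al. (2012); Ralph and Coop (2013)). Mathieson and McVean (2014) date segments by their lengths and mutation counts. What we add is a proof that these two statistics attain the threshold for the complete sequence data, together with its value. Earlier information-theoretic limits for coalescent models, such as Kim et al. (2015) and Johndrow and Palacios (2019), concern population size histories. We know of no earlier threshold for clustering recombining genomes.

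The graph we obtain is a labeled stochastic block model. Its threshold was conjectured by Heimlicher et al. (2012) and established by Lelarge et al. (2015) and Stephan and Massoulié (2022). Our graph only approximates that model, so we prove robust forms of both directions.

The lower bound uses the second moment approach of Banks et al. (2016). The algorithm uses the martingale of Kesten and Stigum (1966), path counts as in Massoulié (2014), and held-out edges as in Hopkins and Steurer (2017). Robust algorithms at the threshold for unlabeled graphs are due to Ding et al. (2021) and Mohanty et al. (2024).

## 2. The graph of shared segments

### 2.1. Preliminaries

Set
$$M=\log^5n,\qquad T=M\tau,\qquad t_0=\tau/M^3,\qquad \vartheta=n\tau=\sqrt{\Lambda n/L}.$$
Choose $C_0$ so that $M^{15}\sqrt\vartheta\to0$. Note that $L\tau\to\infty$. Implied constants may depend on $a,\mu,\Lambda$ unless we let $\Lambda$ grow.

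For each genome $i$, take an independent Poisson process $\Pi_i$ on $[0,L]\times[0,T]$ consisting of cuts, with intensity $1/2$, and mutations, with intensity $\mu/2$. At time $s$ we use the following terms.

- The cuts of $\Pi_i$ up to time $s$ divide $[0,L]$ into the *fragments* of $i$.
- The cuts of $\Pi_i$ up to time $\min(s,t_0)$ divide it into the *blocks* of $i$.
- The cuts of $\Pi_i\cup\Pi_j$ up to time $s$ divide it into the *cells* of $ij$. These are the overlaps of a fragment of $i$ with a fragment of $j$.

Given these processes and $z$, each cell of $ij$ produces *meetings* at rate $\alpha_{z_iz_j}(s/\tau)$. For $i<j$, the *mark* of a cell $J$ at time $s$, and of a meeting it produces then, is $(y,m,q)$. Here $y=\tau|J|$, $m$ is the number of mutations of $\Pi_i\cup\Pi_j$ in $J\times[0,s]$, and $q$ is the number of points of $\Pi_i$ in $J\times(s,T]$.

We build the genealogy up to time $T$ from these objects. A lineage *carries the material* $(i,x)$ if $i$ descends from it at $x$. It takes its cuts and mutations at $x$ from $\Pi_i$, where $i$ is its least descendant at $x$.

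A block is *touched* once some of its material has been carried by a lineage at the moment that lineage merged. The material of an untouched block is carried by its fragments, and we call these lineages *fresh*. All other lineages carry only material of touched blocks. Two overlapping fresh lineages merge when their cell produces a meeting. All other overlapping pairs merge according to independent clocks. Every event has the required rate, so this is the SMC.

A merge of fresh lineages of $i$ and $j$, with closed overlap $J$, is *regular* if:

1. $J$ contains neither $0$, nor $L$, nor the position of any point of $\Pi_i\cup\Pi_j$ with time at most $t_0$;
2. no later merge up to time $T$ involves material of the two blocks that it touches;
3. its mark satisfies $y\le M$ and $m,q\le M^3$.

The first condition forces the merge to occur after $t_0$. All other merges up to time $T$ are *exceptional*.

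Divide the marks allowed by condition 3 into $O(M^{11})$ *bins* by rounding $y$ to a multiple of $M^{-4}$. Let $G$ be the multigraph on $[n]$ with one edge for each regular merge, labeled by its bin.

### 2.2. Reduction to a block model

Define
$$g_\pm(y,m,q)=\int_0^M\alpha_\pm(u)\,u^2e^{-uy}\operatorname{Poi}(m;\mu uy)\operatorname{Poi}\big(q;\tfrac{1+\mu}2(M-u)y\big)\,du,$$
and write $g_\pm(b)$ for its integral over a bin $b$. The next three lemmas are proved in Appendix A.

**Lemma 2.1** (Coupling Lemma). *The expected number of exceptional merges is $O(n/M^2)$, and $\mathbf E|G|=O(nM^2)$. There is a multigraph $G^*$ with $\mathbf E|G\triangle G^*|=O(n/M^2)$ in which, given $z$, the numbers of edges $ij$ with label $b$ are independent Poisson variables with means $(\Lambda/n)g_{z_iz_j}(b)$.*

Let $S$ contain, for every exceptional merge, the least descendant of each of its two lineages. Put $W=(G,S,z_S)$. The key lemma says that $W$ is almost a sufficient statistic.

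**Lemma 2.2** (Sufficiency Lemma). *There is a random variable $\mathcal O$ that determines $W$, such that the data are independent of $z$ given $\mathcal O$, and the conditional mutual information satisfies $I(z;\mathcal O\mid W)=o(n)$.*

**Lemma 2.3.** *Define $\kappa_n,\beta_n$ like $\kappa,\beta$, with $g_\pm(b)$ in place of $f_\pm$ and a sum over bins in place of the integral. Then $\limsup\kappa_n\le\kappa$ and $\limsup\beta_n\le\beta$.*

To absorb the $o(n)$ errors we need an exponentially strong converse for $G^*$.

**Lemma 2.4.** *Suppose that $\kappa\Lambda<1$ and $\epsilon>0$. There is $c>0$ such that, for large $n$, every randomized estimator $x(G^*)$ satisfies $\mathbf{Pr}[|\langle x,z\rangle|\ge\epsilon n]\le e^{-cn}$.*

*Proof.* By symmetry it suffices to treat $\langle x,z\rangle\ge\epsilon n$, and we may take $x$ deterministic. Let $\mathbb Q$ be the Poisson graph with means $(\Lambda/2n)(g_+(b)+g_-(b))$. Let $\mathcal L_z$ be the likelihood ratio of $G^*$ given $z$ with respect to $\mathbb Q$. The Poisson generating function gives
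$$\mathbf E_{\mathbb Q}\mathcal L_z\mathcal L_{z'}=\exp\Big(\frac{\Lambda\kappa_n}n\sum_{i<j}z_iz_jz_i'z_j'\Big)\le\exp\Big(\frac{\Lambda\kappa_n\langle z,z'\rangle^2}{2n}\Big).$$
The probability in question is $\mathbf E_{\mathbb Q}Y$, where $Y=2^{-n}\sum_{z:\langle x,z\rangle\ge\epsilon n}\mathcal L_z$.

Two independent draws from any distribution on $\{z:\langle x,z\rangle\ge\epsilon n\}$ have expected inner product at least $\epsilon^2n$. Their inner product is therefore at least $\epsilon^2n/2$ with probability at least $\epsilon^2/2$. Hence, by Hoeffding's inequality,
$$\mathbf E_{\mathbb Q}Y^2\le\frac2{\epsilon^2}4^{-n}\!\!\sum_{\langle z,z'\rangle\ge\epsilon^2n/2}\!\!\mathbf E_{\mathbb Q}\mathcal L_z\mathcal L_{z'}\le\frac2{\epsilon^2}\sum_{k\ge\epsilon^2n/2}e^{-(1-\Lambda\kappa_n)k^2/(2n)} .$$
This is exponentially small by Lemma 2.3. □

### 2.3. Proofs of the lower bounds

*Proof of Theorem 1.1(1).* The event $\mathcal E=\{|G\triangle G^*|+|S|\le n/M\}$ holds whp. On $\mathcal E$, the variable $W$ is determined by $G^*$ and a string of $O(n\log n/M)=o(n)$ bits. A union bound over these strings in Lemma 2.4 shows that every randomized function $x'$ of $W$ satisfies
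$$\mathbf{Pr}[|\langle x',z\rangle|\ge\epsilon n,\ \mathcal E]\le e^{-cn+o(n)}.\tag{2.1}$$

Let $x$ be any estimator based on the data. Draw $x'$ from the conditional law of $x$ given $W$, independently of everything else. By Lemma 2.2, the Kullback–Leibler divergence between the laws of $(z,W,x)$ and $(z,W,x')$ is $I(z;x\mid W)=o(n)$.

Put $\psi(z,W)=\mathbf{Pr}[\mathcal E\mid z,W]$ and consider the event
$$\mathcal A=\{|\langle x,z\rangle|\ge\epsilon n,\ \psi(z,W)\ge1/2\}.$$
With $x'$ in place of $x$, its probability is at most $2e^{-cn+o(n)}$ by (2.1). The data processing inequality then gives $\mathbf{Pr}[\mathcal A]\le(o(n)+\log2)/(cn-o(n))\to0$. Since $\psi\ge1/2$ whp, the claim follows. □

*Proof of the lower bound in Theorem 1.2.* The expected length of the string above is $o(n)$, so the conditional entropy $H(W\mid G^*)$ is $o(n)$. Thus
$$H(z\mid\text{data})\ge H(z\mid W)-o(n)\ge H(z\mid G^*)-o(n)\ge nH(z_1\mid G^*,z_2,\dots,z_n)-o(n).$$
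The last entropy is at least the Bayes error $e_n$ for $z_1$ given $G^*$ and the other labels.

This is a test between two Poisson laws, whose Bhattacharyya coefficient is at least $e^{-\Lambda\beta_n}$. Let $V$ be their log-likelihood ratio, and take expectations under their normalized geometric mean. Then $e_n\ge\frac12e^{-\Lambda\beta_n}\mathbf Ee^{-|V|/2}$.

For $p\ge p'>0$ we have
$$\sqrt{pp'}\log(p/p')\le p-p',\qquad \sqrt{pp'}\log^2(p/p')\le4(\sqrt p-\sqrt{p'})^2 .$$
So $V$ has mean $O(|\sum_{j>1}z_j|/n)$ and variance at most $8\Lambda\beta_n$. Jensen's inequality and Lemma 2.3 give
$$\liminf e_n\ge\tfrac12\exp(-\Lambda\beta-\sqrt{2\Lambda\beta}).$$
Finally, Fano's inequality gives $H(z\mid\text{data})\le\log2+n\,h_2(\mathbf E\operatorname{err})$, where $h_2$ is the binary entropy. Since $h_2(p)=p^{1-o(1)}$ as $p\to0$, the bound follows. □

## 3. The algorithm RELATIVES

### 3.1. Preliminaries

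Fix $\eta>0$ and finitely many disjoint *types*. A type consists of one value of $m$ and a bounded interval of values $y\ge\eta$. For a type $b$ put
$$p_b^\pm=\Lambda\int_bf_\pm,\qquad w_b=\frac{p_b^+-p_b^-}{p_b^++p_b^-}.$$
Then $p_b^+>p_b^->0$. The functions $f_\pm$ are continuous in $y$. So if $\kappa\Lambda>1$, we can choose $\eta$, the types and a small $\rho>0$ such that
$$\lambda:=(1-2\rho)\sum_b\frac{(p_b^+-p_b^-)^2}{2(p_b^++p_b^-)}>1 .$$
Set
$$d_0=\frac\rho2\sum_b(p_b^++p_b^-),\quad d=d_0e^{-2d_0},\quad \theta=\frac\rho2e^{-2d_0}\sum_b(p_b^+-p_b^-),\quad \Gamma=1+\frac\lambda{\lambda-1}.$$
The constants $\epsilon,B,B',r,D$ are chosen in Section 3.4. We write $[v]_B$ for the vector $v$ with its entries clipped to $[-B,B]$.

### 3.2. Description of the algorithm

**Algo 3.1.** RELATIVES

*Input:* The mutations and their carriers. *Output:* A vector $x\in\{\pm1\}^n$.

1. For each pair $ij$, the positions where $i$ and $j$ differ divide $[0,L]$ into gaps. A *run* is a maximal union of consecutive gaps, each longer than $\ell_0=M^{-1/2}/\tau$. For each run, let $y$ be $\tau$ times its length and let $m$ be the number of differences in its interior. If $(y,m)$ has a type, add an edge $ij$ of that type. Delete all edges at vertices of degree above $\log n$, and call the result $\widehat G$.
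2. Assign the edges independently to $\widehat G_1,\widehat G_2,\widehat G_3$ with probabilities $1-2\rho,\rho,\rho$. For $k=2,3$, let $A_k$ be the adjacency matrix of the isolated edges of $\widehat G_k$, minus $\frac dn\mathbf 1\mathbf 1^T$.
3. If the radius $r$ ball of $u$ in $\widehat G_1$ is a tree with at most $D$ vertices and $v$ is at distance $r$, let $Q_{uv}$ be the product of the weights $w_b$ along the path from $u$ to $v$. All other entries of $Q$ are $0$. Let $E$ be the span of the left singular vectors of $Q$ with singular values at least $\epsilon\lambda^r$, and let $P$ be the projection onto $E$.
4. Maximize $\langle A_2,X\rangle$ subject to
$$X\succeq0,\qquad X_{uu}\le B^2\ \ \forall u,\qquad\operatorname{tr}X\le\Gamma n,\qquad\operatorname{tr}((I-P)X)\le4\epsilon^2n .$$
5. Generate $\lceil\log n\rceil$ candidates. For each, draw $\xi\sim N(0,X)$ and then independent signs with mean vector $[\xi]_{B'}/B'$. Return the candidate $x$ that maximizes $x^TA_3x$.

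Steps 3 and 4 work together. Short paths cannot identify $z$, but they confine a vector correlated with $z$ to a subspace of dimension a small fraction of $n$. In that subspace, a few held-out edges are enough to find it.

Let $G^\circ$ be obtained from $G^*$ by replacing each bin with the type of its rounded $(y,m)$, and dropping edges without a type. It is a Poisson graph with means $(p_b^{z_iz_j}+o(1))/n$.

**Lemma 3.2.** *Whp $|\widehat G\triangle G^\circ|\le n/\log^{5/4}n$.*

### 3.3. Proof of Lemma 3.2

Given all cuts and merges, the differences between $i$ and $j$ form a Poisson process. Its intensity is at least $\mu T$ wherever $i$ and $j$ have no common ancestor by time $T$. Since $T\ell_0=\sqrt M\gg\log n$, a union bound over a grid shows that whp, for all pairs, every interval of length $\ell_0$ in such a region contains a difference. Assume this holds.

Suppose that the positions where $i$ and $j$ have a common ancestor by time $T$ form the overlap $J$ of a single regular merge, with mark $(y,m,q)$. Every run then lies within distance $\ell_0$ of $J$. In particular, no edge is created if $y<\eta/2$.

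Call a merge with $y\ge\eta/2$ *unreadable* if $y$ is within $3M^{-1/2}$ of the boundary of a type, or if two points among its $m$ mutations and the ends of $J$ are within $\ell_0$ of each other. Otherwise the $m+1$ gaps meeting $J$ form the only run, and Step 1 assigns it the correct type or correctly discards it. Counting meetings, the expected number of unreadable merges is at most
$$O(nM^{-1/2})\Big(1+\int_{\eta/2}^\infty\!\int_0^\infty u^2e^{-uy}(u+u^2y)\,du\,dy\Big)=O(nM^{-1/2}).$$

Let $V_0$ contain the genomes that have a block first touched by an exceptional merge. Add the endpoints of unreadable merges, of edges in $G\triangle G^*$, and of multiple edges of $G^*$. A merge touches at most two new blocks, and $G^*$ has $O(M^4)$ multiple edges in expectation. So $\mathbf E|V_0|=O(nM^{-1/2})$ by Lemma 2.1.

If $i$ and $j$ find a common ancestor at an exceptional merge, then both lie in $V_0$. Hence, before the deletion in Step 1, our graph agrees with $G^\circ$ on every pair not contained in $V_0$. Whp $G^\circ$ has maximum degree at most $\log n$, and then $|\widehat G\triangle G^\circ|\le2|V_0|\log n$. Markov's inequality finishes the proof. □

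### 3.4. Proof of Theorem 1.1(2)

Condition on $z$ with $\sum_iz_i=o(n)$. Split $G^\circ$ as in Step 2, using the same choices for common edges. The parts $G_1^\circ,G_2^\circ,G_3^\circ$ are independent Poisson graphs. We use two facts.

**(a)** Suppose a function of one part changes by $O(1)$ when an edge is added. For fixed $\delta>0$, it is within $\delta n$ of its mean except with probability $e^{-\Omega(n)}$. To see this, condition on the number of edges and apply McDiarmid's inequality. Replacing the part by its observed version changes the function by $o(n)$.

**(b)** The edits in Lemma 3.2 can be described by $o(n)$ bits. So anything computed from the earlier observed parts lies, whp, in a list of $e^{o(n)}$ possibilities that is independent of the later parts of $G^\circ$. By a union bound, (a) also applies to functions chosen using the earlier parts.

**The subspace.** The graph $G_1^\circ$ converges locally in probability to a Galton–Watson tree. In it, the numbers of children of type $b$ with equal and opposite label are Poisson with means $(1-2\rho)p_b^\pm/2$. Let $o$ be the root, let $w(v)$ be the product of the weights from $o$ to $v$, and put
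$$Y_r=\lambda^{-r}\sum_{v\text{ at depth }r}w(v)z_oz_v .$$
By the choice of $w_b$, this is a martingale with mean $1$, and $\mathbf E\sum_{v\text{ at depth }r}w(v)^2=\lambda^r$. Consequently $\mathbf E(Y_{r+1}-Y_r)^2=\lambda^{-r-1}$. So $\mathbf EY_r^2\le\Gamma-1$, and $Y_r$ converges in $L^2$.

Given a small $\epsilon$, choose $B$ such that $\mathbf E(|Y_r|-B)_+^2\le\epsilon^2/2$ for all $r$. Given $r$, choose $D$ such that $Y_r$, set to zero when the ball has more than $D$ vertices, has mean at least $3/4$.

In $G_1^\circ$, the squared sizes of the radius $r$ balls have expected sum $O(n)$. By Cauchy–Schwarz, only $o(n)$ balls meet an edit. The rows of $Q$ have bounded $\ell_1$ norm. So whp $\|Q\|_F^2\le2n\lambda^r$, and $v=\lambda^{-r}Qz$ satisfies
$$\langle[v]_B,z\rangle\ge n/2,\qquad\|v\|^2\le\Gamma n,\qquad\|v-[v]_B\|\le\epsilon\sqrt n .$$
By the definition of $E$, we have $\|(I-P)v\|\le\epsilon\sqrt n$. Therefore $[v]_B[v]_B^T$ is feasible in Step 4. Moreover,
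$$\dim E\le2n/(\epsilon^2\lambda^r).\tag{3.1}$$

**The semidefinite program.** A pair $uv$ is an isolated edge of $G_2^\circ$ with probability $(d+\theta z_uz_v+o(1))/n$. Put $F=A_2-\frac\theta nzz^T$. Isolated edges form a matching, so $\|F\|\le1+d+\theta\le2$.

Choose $B'$ so that a centered Gaussian $\zeta$ of variance at most $B^2$ has $\mathbf E(|\zeta|-B')_+^2\le\epsilon^2$. Take an $\epsilon\sqrt n$-net of the ball of radius $B'\sqrt n$ in $E$, and let $\mathcal N$ consist of its points clipped at $B'$. We may take $|\mathcal N|\le(1+2B'/\epsilon)^{\dim E}$.

For a fixed vector $h$ bounded by $B'$, the exponent in (a) for $h^TFh$ does not depend on $r$. By (3.1) and (b), we can therefore choose $r$ so large that whp $|h^TFh|\le\epsilon n$ for all $h\in\mathcal N$.

Let $X$ be feasible and $\xi\sim N(0,X)$. Let $h\in\mathcal N$ come from the net point nearest to $P[\xi]_{B'}$. Clipping is a contraction, so
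$$\|h-\xi\|\le\epsilon\sqrt n+\|(I-P)\xi\|+2\|\xi-[\xi]_{B'}\| .$$
Thus $\mathbf E\|h-\xi\|^2\le25\epsilon^2n$. It follows that, for every feasible $X$,
$$|\langle F,X\rangle|=|\mathbf E\,\xi^TF\xi|\le\epsilon n+10\epsilon(2\sqrt\Gamma+5\epsilon)n .$$
We fix $\epsilon\le1/10$ at the outset so that this is at most $\theta n/16$. Comparing the maximizer $X$ with $[v]_B[v]_B^T$ gives $z^TXz\ge n^2/8$.

**Rounding.** We now have $\mathbf E|\langle\xi,z\rangle|\ge n/4$. Each candidate therefore satisfies $\mathbf E|\langle x,z\rangle|\ge(1/4-\epsilon)n/B'$, and whp some candidate has $|\langle x,z\rangle|=\Omega(n)$. By (a) and (b), all candidates satisfy $x^TA_3x=\theta\langle x,z\rangle^2/n+o(n)$. So the chosen candidate also has $|\langle x,z\rangle|=\Omega(n)$. □

### 3.5. Proof of the upper bound in Theorem 1.2

Fix $\delta>0$. Choose the types so that $\frac12\sum_b\big(\sqrt{p_b^+}-\sqrt{p_b^-}\big)^2\ge(\beta-\delta)\Lambda$; this choice does not depend on $\Lambda$. Let $\Lambda_0$ be a value of $\Lambda$ for which these types give $\lambda>1$. Split $\widehat G$ at random into parts with proportions $\Lambda_0/\Lambda$, $\delta$, and the remainder. By (a) and (b), we may compute error fractions in each part as if its input labels were fixed.

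Steps 2–5 on the first part give $x$ with, say, $\langle x,z\rangle\ge cn$, where $c$ does not depend on $\Lambda$.

Let $\bar x$ be the average of $x$. Relabel each $u$ by the sign of $\sum(x_v-\bar x)$, summed over its edges $uv$ in the second part. This sum, multiplied by $z_u$, has mean $\Omega(\delta\Lambda)$ and variance $O(\delta\Lambda)$. So the new labels $x'$ have error $O(1/(\delta\Lambda))$ whp.

Finally, relabel $u$ by the sign of $V_u=\sum x_v'\log(p_b^+/p_b^-)$, summed over its edges $uv$ in the third part, with $b$ the type of the edge. As $\Lambda\to\infty$, the Poisson generating function gives
$$\limsup_n\mathbf Ee^{-z_uV_u/2}\le\exp\big(-(1-\delta-o(1))(\beta-\delta-o(1))\Lambda\big).$$
This bounds the probability that $u$ is mislabeled. Let $\delta\to0$. □

## Appendix A: More proofs for the graph of shared segments

### A.1. Two counting estimates

Let $\bar a=\max(a,1)$. For a block $B$ of genome $i$ at time $s$, define
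$$D(B)=n(1+c)+c'.$$
Here $c$ counts the cuts of $\Pi_i$ in the interior of $B$, and $c'$ counts the cuts of the other $\Pi_j$ in $B$, both up to time $s$. Let $Z(s)$ be the sum of $D(B)$ over touched blocks, and let $\ell(s)$ be their total length. Both are nondecreasing.

Each position is covered by at most $n$ lineages, and each cut position is the left end of at most one. So a lineage overlaps at most $n$ others, plus one for each cut position in its interior. This has two consequences.

- A block $B$ contains at most $D(B)$ cells involving its genome. If it is untouched, its fragments belong to at most $D(B)$ overlapping pairs of lineages.
- The lineages that are not fresh belong to at most $2Z(s)$ overlapping pairs. Indeed, there are at most $\sum_B(1+c)\le Z(s)/n$ of them, because each of their cuts is a cut of some $\Pi_i$ in a touched block of $i$. Also, a cut position lies in at most as many of them as there are touched blocks containing it.

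**Claim A.1.** $T\,\mathbf EZ(T)=O(nM^7\vartheta)$.

*Proof.* Cuts increase $Z$ at mean rate at most $n\ell(s)$. An untouched block $B$ becomes touched at rate at most $\bar aD(B)$. This adds $D(B)$ to $Z$ and $|B|$ to $\ell$.

Put $s'=\min(s,t_0)$, so that $s/s'\le M^4$. For the blocks of one genome,
$$\mathbf E\sum_B1=1+Ls'/2,\qquad\sum_B|B|=L,\qquad\mathbf E\sum_B|B|^2\le4L/s'.$$
Given these blocks, $c$ and $c'$ are Poisson, and $\mathbf ED(B)^2=O(n^2(1+s|B|)^2)$. Summing over all blocks of all genomes gives
$$\mathbf E\sum D(B)|B|=O(n^2LM^4),\qquad\mathbf E\sum D(B)^2=O(n^3LTM^4).$$
Integrating in time, $\mathbf E\ell(T)=O(n^2LTM^4)$ and $\mathbf EZ(T)=O(n^3LT^2M^4)=O(n^2M^6)$. □

For a set $b$ of marks, let $N_{ij}^b(s)$ count the cells of $ij$ at time $s$ with mark in $b$. Extend the Poisson processes to $[0,\infty)$. Successive cells then have independent marks with a common law $\pi_s$. Under this law the length $|J|$ is exponential with rate $s$, and given $|J|$, the counts $m$ and $q$ are independent Poisson with means $\mu s|J|$ and $\frac{1+\mu}2(T-s)|J|$.

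**Claim A.2.** *Uniformly in $b$,*
$$\mathbf E\sum_{i<j}\int_0^T|N_{ij}^b(s)-Ls\,\pi_s(b)|\,ds=O(nM^{3/2}\sqrt\vartheta).$$

*Proof.* The number of cells in $[0,L]$ is one more than a Poisson variable with mean $Ls$. Comparing with the first $\lceil Ls\rceil$ cells of the half-line shows that each integrand has mean $O(\sqrt{LT})$. Finally, $n^2T\sqrt{LT}=nM^{3/2}\sqrt{\Lambda\vartheta}$. □

### A.2. Proof of Lemma 2.1

The expected number of meetings is $O(n^2LT^2)=O(nM^2)$, which bounds $\mathbf E|G|$. There are four kinds of exceptional merges.

*Merges involving a lineage that is not fresh.* Their expected number is at most $2\bar aT\,\mathbf EZ(T)=O(n/M^2)$.

*Merges violating condition 1.* At any time, a pair has $O(1+Lt_0)$ such cells in expectation. They produce $O(n^2T(1+Lt_0))=O(n/M^2)$ meetings in total.

*Merges violating condition 2.* Charge each one to the first later merge that involves its two blocks. One lineage of that later merge carries material of these two blocks only. So the later merge is of the first kind and is charged at most twice.

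*Merges violating condition 3.* We may assume that condition 1 holds. Meetings with $y>M$ then have expected number $O(n)\int_0^\infty ue^{-uM}du=O(n/M^2)$. If $y\le M$, then $m$ and $q$ have means $O(M^2)$, and exceed $M^3$ with probability $e^{-\Omega(M^3)}$.

A meeting whose mark lies in a bin is an edge of $G$, unless it is an exceptional merge or its cell involves an already touched block. The latter happens at most $\bar aT\,\mathbf EZ(T)$ times in expectation.

Given $z$ and all $\Pi_i$, the numbers of meetings for the different pairs and bins are independent Poisson variables, with means $\int_0^T\alpha_{z_iz_j}(s/\tau)N_{ij}^b(s)\,ds$. By thinning or adding points, couple them with independent Poisson variables of means
$$\int_0^T\alpha_{z_iz_j}(s/\tau)\,Ls\,\pi_s(b)\,ds=\frac\Lambda n\,g_{z_iz_j}(b).$$
These define $G^*$. By Claim A.2, the expected number of changes is $O(M^{11}\cdot nM^{3/2}\sqrt\vartheta)=O(n/M^2)$. □

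### A.3. Proof of Lemma 2.2

The *history* $\omega$ is the set of events up to time $T$. Each event is recorded by its time, its kind, its position or overlap, and the descendant sets there. Regularity of a merge can be read from $\omega$, since on an untouched block of $i$ the events are exactly the points of $\Pi_i$.

For every regular merge, erase the times of all events after $t_0$ on its two blocks, including the time of the merge itself. Let $\mathcal O$ consist of the resulting record and $z_S$. It determines $W$.

**Histories consistent with $\mathcal O$.** Consider a regular merge with overlap $J$ and mark $(y,m,q)$. Its erased times may be reassigned anywhere in $(t_0,T]$, subject to exactly two constraints:

- the two cuts at the ends of $J$ and the $m$ unshared mutations in $J$ precede the merge;
- the $q$ shared cuts and mutations in $J$ follow it.

No other merge involves these two blocks. So reassignments for different regular merges can be combined freely, and each combination is a history with the same record.

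All these histories have the same lineages at time $T$, and the same mutations with the same carriers. After time $T$ the process does not depend on $z$. Hence the data are independent of $z$ given $\mathcal O$.

**The likelihood.** For any labeling $z'$, define the merge rate of two lineages using the labels of their least descendants. This agrees with the model on every possible history. Let $\mathcal H(\omega,z')$ be the total merge rate integrated over $[0,T]$.

A merge with overlap $J$ reduces the total length of the lineages by $|J|$. Hence the density of $\omega$, with respect to Lebesgue measure on times and positions, is
$$2^{-\#\text{cuts}}\Big(\frac\mu2\Big)^{\#\text{mutations}}e^{-\mathcal H(\omega,z')-\frac{1+\mu}2nLT}\prod_{\text{merges}}\alpha_\pm(s/\tau)\,e^{\frac{1+\mu}2|J|(T-s)}.\tag{A.1}$$
Here $s$ is the time of the merge, and the sign is the product of the two labels.

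We show that $\mathcal H$ hardly depends on the erased times. Let $\omega'$ be consistent with $\mathcal O$. At every time, its overlapping pairs of lineages coincide with the cells, apart from $O(Z(T))$ pairs and cells.

Before $t_0$ this follows from Section A.1, since $\omega'$ and $\omega$ agree there. After $t_0$, they coincide on blocks that are still untouched at time $T$. The other blocks carry $O(Z(T)/n)$ line%ages under $\omega'$, and the cut positions are unchanged, so the same count applies.

Let $N_{ij}(s)$ be the total number of cells of $ij$, and put
$$h(z')=\sum_{i<j}\int_0^T\alpha_{z_i'z_j'}(s/\tau)Ls\,ds .$$
Then, simultaneously for all consistent $\omega'$ and all $z'$,
$$|\mathcal H(\omega',z')-h(z')|\le\Delta:=O(TZ(T))+\bar a\sum_{i<j}\int_0^T|N_{ij}(s)-Ls|\,ds .$$
By Claims A.1 and A.2, $\mathbf E\Delta=o(n)$.

**The posterior.** Integrate (A.1) over the erased times. The factors of exceptional merges depend on $z'$ only through $z'_S$. Up to a factor independent of $z'$, a regular merge contributes
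$$\gamma_\pm(y,m,q)=\int_{M^{-3}}^M\alpha_\pm(u)(u-M^{-3})^{m+2}(M-u)^qe^{-\frac{1+\mu}2uy}\,du .$$
Rounding $y$ to a multiple of $M^{-4}$ changes this by a factor $e^{O(M^{-3})}$. Using the rounded marks, define a probability distribution depending only on $W$ by
$$\nu(z'\mid W)\propto\mathbf 1\{z'_S=z_S\}\,e^{-h(z')}\prod_{ij\in G}\gamma_{z_i'z_j'}(y,m,q).$$
We have shown that $\mathbf{Pr}[z\mid\mathcal O]\le\nu(z\mid W)\exp\big(2\Delta+O(|G|M^{-3})\big)$. By Gibbs' inequality and Lemma 2.1,
$$I(z;\mathcal O\mid W)\le\mathbf E\log\frac{\mathbf{Pr}[z\mid\mathcal O]}{\nu(z\mid W)}\le2\,\mathbf E\Delta+O(n/M)=o(n).\qquad\square$$

### A.4. Proof of Lemma 2.3

Both integrands have the form $\phi(f_+-f_-,f_-)$. In each case $\phi(p,p')$ is continuous, convex, homogeneous of degree one, nonincreasing in $p'$, and between $0$ and $p/2$. By convexity, it suffices to bound $\int\sum_q\phi(g_+-g_-,g_-)$ without binning.

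Fix $(y,m)$ and $U>1$. Let $g_-^U$ and $f_-^U$ be obtained by restricting the integrals over $u$ to $u\le U$. Replacing $g_-$ by $g_-^U$ can only increase $\phi$.

As $M\to\infty$, the Poisson laws with means $\frac{1+\mu}2(M-u)y$ and $\frac{1+\mu}2My$ approach each other in total variation, uniformly for $u\le U$. By continuity and homogeneity,
$$\sum_q\phi(g_+-g_-,g_-^U)\to\phi(f_+-f_-,f_-^U).$$
The left side is at most $(f_+-f_-)/2$, which is integrable. Apply dominated convergence as $M\to\infty$, and again as $U\to\infty$. □

## Appendix B: The value of $\kappa$ for $a=2$

Let $P_k$ be the distribution function of a Gamma variable with shape $k$ and rate $1$. With $t=(1+\mu)y$,
$$f_\pm(y,m)=\frac{(m+1)(m+2)\mu^m}{(1+\mu)^{m+3}y^3}\big(1\pm P_{m+3}(t)\big).$$
Put $p=\mu/(1+\mu)$. Then $\kappa=\sum_m(1-p)p^mc_m$, where integration by parts gives
$$c_m=(m+1)(m+2)\int_0^\infty\frac{P_{m+3}(t)^2}{t^3}\,dt=\int_0^\infty P_{m+3}(t)\frac{t^me^{-t}}{m!}\,dt .$$
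This is the probability that a fair coin shows $m+3$ heads before $m+1$ tails. So $c_m=\frac12-\binom{2m+4}{m+2}4^{-(m+2)}$. Using $\sum_j\binom{2j}j(p/4)^j=b$, where $b=\sqrt{1+\mu}$, we obtain
$$\kappa=\frac12-\frac{1-p}{p^2}\Big(b-1-\frac p2\Big)=\frac12-\frac{2b+1}{2(b+1)^2}=\frac{b^2}{2(b+1)^2}.$$
This completes the proof of Theorem 1.1. □
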